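\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\inte}{\operatorname{int}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}[section]

\begin{document}

\title{A convergent and rate-optimal algorithm for quasiconvex\\
equilibrium problems with a local Minty solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm for nonmonotone equilibrium problems in a separable Hilbert
space, where the bifunction is semistrictly quasiconvex in its second variable and
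upper semicontinuous in each variable separately. It uses only normal vectors to
level sets and projections onto convex sets. If the Minty problem has a
\emph{local} solution, the whole sequence of iterates converges in norm to an exact
solution. Under stronger hypotheses, the extragradient algorithm of Yen and Muu
yields a subsequence tending to a quasi-solution. On a bounded set, if the
bifunction has modulus of continuity $\omega$, the gap after $N$ normal vectors is
at most $\omega(O(N^{-1/4}))$, and $\omega$ need not be known. For every strictly
increasing concave $\omega$ this rate is optimal in high dimension, even among
deterministic methods that solve arbitrary subproblems in the second variable for
free. No such method is always convergent if the local Minty solution or the
semistrictness is given up.

\medskip\noindent\textbf{Keywords} Equilibrium problem $\cdot$ Quasiconvexity
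$\cdot$ Local Minty solution $\cdot$ Strong convergence $\cdot$ Complexity

\noindent\textbf{Mathematics Subject Classification} 90C33 $\cdot$ 65K10 $\cdot$
90C26 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

Throughout, $C$ is a nonempty closed convex subset of a real separable Hilbert space
$H$, and $f$ is a real bifunction that vanishes on the diagonal of $C\times C$. The
equilibrium problem reads
$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad\forall y\in C,
\eqno(EP)$$
and its Minty problem reads
$$\text{find } z^*\in C \text{ such that } f(x,z^*)\le 0\quad\forall x\in C.
\eqno(DEP)$$
We write $S$ and $S_d$ for their solution sets. By a theorem of Fan \cite{Fan72},
$S\ne\emptyset$ when $C$ is compact, each $f(\cdot,y)$ is upper semicontinuous and
each $f(x,\cdot)$ is quasiconvex. Most algorithms need $f(x,\cdot)$ to be convex,
because they are built on the subproblem
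$$\min\Big\{f(x^k,y)+\frac1{2\rho}\|y-x^k\|^2:\ y\in C\Big\}.\eqno(MP)$$
In the quasiconvex case (MP) is a global optimization problem. Moreover $x^k$ can
solve (MP), in which case it is called a $\rho$-quasi-solution, and still be far
from $S$.

Yen and Muu \cite{YM} combined (MP) with a linesearch and a normal-subgradient step.
Their main theorem is set in $\R^n$. It assumes that $f$ is jointly continuous, that
$f(x,\cdot)$ is semistrictly quasiconvex, that $S_d\neq\emptyset$ and that the
solutions of the subproblems stay bounded. It states that a subsequence of the
iterates tends to a quasi-solution. Convergence to a solution is obtained when
$f(x,\cdot)$ is strongly quasiconvex. Strong quasiconvexity is also the setting of
the proximal methods of Iusem and Lara \cite{IL}, of the extragradient method in
\cite{LMY}, and of the recent quantitative results of Despr\'es and Pischke
\cite{DP}; see the survey \cite{GLM}.

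The use of $S_d\ne\emptyset$ in place of monotonicity is older. It is the basis of
Konnov's combined relaxation methods \cite{Ko01}, in which an inner procedure
produces a hyperplane separating the iterate from $S_d$. These methods also treat
multivalued operators and quasiconcave-convex saddle problems \cite{Ko94}; without
monotonicity their typical guarantee concerns a cluster point. Convergence of the
whole sequence has been obtained by keeping all the hyperplanes. This was done by Ye
and He \cite{YH} for continuous operators, by Burachik and D\'iaz Mill\'an \cite{BD}
for multivalued operators that are both inner and outer semicontinuous, and in
\cite{DHF,DK,SVN} for convex bifunctions. As for complexity, Lipschitz variational
inequalities with a Minty solution admit the dimension-free rate $N^{-1/2}$
\cite{DL}. Ellipsoid methods give bounds polynomial in the dimension and in
$\log(1/\varepsilon)$ for such inequalities \cite{AFSZ}, and for inclusions whose
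resolvent is available \cite{SFJ}. All these results use a global Minty solution.

This paper improves the theorem of \cite{YM} as follows.
\begin{itemize}
\item The whole sequence generated by our algorithm converges in norm to an exact
solution (Theorem \ref{th:conv}). Strong quasiconvexity, the subproblem (MP) and the
boundedness assumption are removed. Joint continuity is replaced by separate upper
semicontinuity, and the Minty solution need only be local.
\item The algorithm has an explicit rate for every modulus of continuity (Theorem
\ref{th:rate}). When $S_d\ne\emptyset$ the dimension does not enter the bound.
\item The rate is optimal even among deterministic methods that see the entire
function $f(x,\cdot)$ at each point $x$ they visit (Theorem \ref{th:lower}). Thus
solving (MP) exactly does not improve the worst case, not even for convex Lipschitz
bifunctions.
\item No method of this kind converges for all the problems covered by Fan's
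theorem, already in the plane (Theorem \ref{th:imp}).
\end{itemize}

Several ingredients are borrowed. The two-level structure follows Konnov, and the
outer step is the shrinking projection of \cite{TTK}, used in the nonmonotone
setting in \cite{BD,SVN}. The inner estimate is the usual regret bound \cite{Zi},
and our averaged cuts are accuracy certificates in the sense of \cite{NOR}. Online
steps confined to a small ball appear in \cite{CMO} for nonsmooth minimization.
Turning normal vectors into function values by means of a ball inside a level set is
standard in quasiconvex minimization \cite{Ki}. Local Minty solutions come from the
existence theory in \cite{AH,BP}.

Section 2 collects the preliminaries, and Section 3 contains the algorithm and its
analysis. Section 4 constructs the worst-case examples. We report no numerical
experiments.

\section{Preliminaries on quasiconvexity, normal vectors and Minty solutions}

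We denote by $B(x,r)$ the closed ball and by $P_K$ the metric projection onto a
closed convex set $K$.

\begin{definition}
A real function $\varphi$ on a convex set is
\begin{itemize}
\item[(i)] \textbf{quasiconvex} if
$\varphi((1-\lambda)x+\lambda y)\le\max\{\varphi(x),\varphi(y)\}$ for all $x,y$ and
all $\lambda\in(0,1)$;
\item[(ii)] \textbf{semistrictly quasiconvex} if, in addition, this inequality is
strict whenever $\varphi(x)\ne\varphi(y)$;
\item[(iii)] \textbf{strongly quasiconvex} with modulus $\gamma>0$ if the inequality
in (i) still holds after $\lambda(1-\lambda)\frac\gamma2\|x-y\|^2$ is subtracted
from its right-hand side.
\end{itemize}
\end{definition}

A strictly increasing function of a convex function is semistrictly quasiconvex.

We let the second variable of $f$ range over a convex set $\Omega$ with
$$C\subseteq\Omega\subseteq H,\qquad C\cap\inte\Omega\neq\emptyset .$$
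One may take $\Omega=H$ or an open convex neighborhood of $C$. In finite dimension
one can always take $\Omega=C$, after replacing $H$ by the affine hull of $C$. Then
nothing is asked of $f$ outside $C\times C$. For $z\in C$ put
\begin{align*}
L(z)&:=\{y\in\Omega:\ f(z,y)<0\},\\
\Nc(z)&:=\{g\in H:\ \|g\|=1,\ \langle g,y-z\rangle\le0
\text{ for all } y\in\Omega \text{ with } f(z,y)\le0\}.
\end{align*}

\begin{definition}
\begin{itemize}
\item[(i)] A point $z^*\in C$ is a \textbf{local Minty solution} if there is $r^*>0$
such that $f(x,z^*)\le0$ for all $x\in C\cap B(z^*,r^*)$.
\item[(ii)] $f$ is \textbf{quasimonotone} if $f(x,y)>0$ implies $f(y,x)\le0$ for
$x,y\in C$.
\item[(iii)] A \textbf{modulus} is a continuous nondecreasing function $\omega$ on
$[0,\infty)$ with $\omega(0)=0$. We say that $f$ has modulus $\omega$ if
$$|f(x,y)-f(x',y')|\le\omega(\|x-x'\|+\|y-y'\|)
\quad\forall x,x'\in C,\ y,y'\in\Omega .$$
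\item[(iv)] The \textbf{gap} at $x\in C$ is $\gap(x):=\sup_{y\in C}(-f(x,y))$.
\end{itemize}
\end{definition}

The gap is nonnegative and vanishes exactly on $S$. If $\Omega=C$ is compact, every
continuous $f$ has a modulus.

In Section 4 we use the following theorem of Benyamini and Sternfeld, which holds in
every infinite-dimensional normed space.

\begin{lemma}[\cite{BS}]\label{lem:BS}
There are a constant $\kappa$ and a $\kappa$-Lipschitz map $R$ from the closed unit
ball of $\ell^2$ to its unit sphere such that $R(\xi)=\xi$ whenever $\|\xi\|=1$.
\end{lemma}

\section{The algorithm and its convergence}

Two assumptions are in force in the whole section.
\begin{itemize}
\item[(B0)] $f(\cdot,y)$ is upper semicontinuous on $C$ for each $y\in\Omega$, and
$f(x,\cdot)$ is upper semicontinuous on $\Omega$ for each $x\in C$, both in the norm
topology.
\item[(B1)] $f(x,\cdot)$ is semistrictly quasiconvex on $\Omega$ for each $x\in C$.
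\end{itemize}

\begin{lemma}\label{lem:normal}
Let $z\in C$. If $L(z)=\emptyset$, then $z\in S$. Otherwise there is a unit vector
$g$ with $\langle g,y-z\rangle\le0$ for all $y\in L(z)$, and every such vector
belongs to $\Nc(z)$.
\end{lemma}

\begin{proof}
The first claim is clear. Let $y\in L(z)$. The set $L(z)$ is convex and open in
$\Omega$, and $\inte\Omega$ is dense in $\Omega$, so $L(z)$ has an interior point.
Since $z\notin L(z)$, the separation theorem provides $g$. Now let $u\in\Omega$ and
$f(z,u)\le0$. For $\lambda\in(0,1)$ the point $(1-\lambda)u+\lambda y$ lies in
$L(z)$: by quasiconvexity if $f(z,u)<0$, and by semistrictness if $f(z,u)=0$.
Letting $\lambda\to0$ gives $\langle g,u-z\rangle\le0$.
\end{proof}

A \emph{call} at $z\in C$ is an operation that either returns some vector of
$\Nc(z)$ or reports, correctly, that $z\in S$. By Lemma \ref{lem:normal} this is
always possible, and when $L(z)\neq\emptyset$ any normalized star-subgradient of
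$f(z,\cdot)$ at $z$, in the sense of \cite{YM}, will do. Calls are our only access
to $f$.

The next lemma shows that, near a point outside $S$, all the normal vectors point
away from one feasible point by a fixed margin. It takes the place of joint
continuity.

\begin{lemma}\label{lem:margin}
Let $\bar x\in C\setminus S$. There are $y\in C$ and $\sigma,\tau>0$ such that
$$\langle g,y-z\rangle\le-\sigma
\qquad\forall z\in C\cap B(\bar x,\tau),\ \forall g\in\Nc(z).$$
\end{lemma}

\begin{proof}
Take $y^0\in C$ with $f(\bar x,y^0)<0$ and $c\in C\cap\inte\Omega$. For small
$\lambda>0$ the point $y=(1-\lambda)y^0+\lambda c$ lies in
$C\cap\inte\Omega\cap L(\bar x)$. Hence $B(y,b)\subseteq L(\bar x)$ for some $b>0$.
For $l=1,2,\dots$ let
$$E_l:=\{v\in H:\ \langle g,y\pm v-z\rangle\le0\ \text{ for both signs, all }
z\in C\cap B(\bar x,1/l)\text{ and all } g\in\Nc(z)\}.$$
These sets are closed, convex and symmetric. If $\|v\|\le b$, then
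$f(\bar x,y\pm v)<0$. By (B0), $f(z,y\pm v)<0$ for all $z\in C$ near $\bar x$, so
$v\in E_l$ for some $l$. Thus the sets $E_l$ cover $B(0,b)$, and by Baire's theorem
one of them has an interior point. Being convex and symmetric, this $E_l$ contains a
ball $B(0,\sigma)$. Put $\tau=1/l$ and take $v=\sigma g$.
\end{proof}

We call a sequence of pairs $(a^i,r_i)\in C\times(0,\infty)$, $i\ge1$,
\emph{exhaustive} if for every $z\in C$ and $r>0$ there is $i$ with
$\|z-a^i\|\le r_i\le r$. For example, one can list all pairs formed by a point of a
countable dense subset of $C$ and a radius $2^{-q}r_1$, $q=0,1,\dots$ The first pair
may be chosen freely.

\begin{algorithm}\label{alg}
Fix an exhaustive sequence $(a^i,r_i)$ and start with Run 1.

\smallskip\noindent\textbf{Run $i$. Initialization:} Put $r=r_i$, $x^0=a^i$,
$C_0=C\cap B(x^0,r)$ and $j_0=0$.

\smallskip\noindent\textbf{Iteration $k=0,1,\dots$} Its \emph{level} is $j_k$. Put
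$\delta_k=2^{-j_k}r$ and $T_k=4^{j_k}$.
\begin{itemize}
\item Put $z^{k,1}=x^k$. For $t=1,\dots,T_k$ make a call at $z^{k,t}$. If it reports
a solution, \textbf{stop}. Otherwise it returns $g^{k,t}\in\Nc(z^{k,t})$, and we set
\begin{equation}\label{eq:inner}
z^{k,t+1}=P_{C\cap B(x^k,\delta_k)}\big(z^{k,t}-2^{-j_k}\delta_k\,g^{k,t}\big).
\end{equation}
\item Define
\begin{equation}\label{eq:cut}
h_k(u)=\frac1{T_k}\sum_{t=1}^{T_k}\langle g^{k,t},u-z^{k,t}\rangle,\qquad
C_{k+1}=\{u\in C_k:\ h_k(u)\le0\}.
\end{equation}
If $C_{k+1}=\emptyset$, \textbf{abandon} the run and start Run $i+1$. Otherwise set
$x^{k+1}=P_{C_{k+1}}(x^0)$.
\item If $\|x^{k+1}-x^k\|\le\delta_k/2$ (a \emph{short step}), \emph{record} $x^k$
with level $j_k$ and put $j_{k+1}=j_k+1$. Otherwise (a \emph{long step}) put
$j_{k+1}=j_k$.
\end{itemize}
\end{algorithm}

The \emph{iterates} are the points $x^k$ of the successive runs, in the order in
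which they are produced.

\begin{remark}
(i) The projections and the emptiness test are convex problems that do not involve
$f$. We assume that they are solved exactly. One linear inequality is stored per
iteration of the current run.

(ii) A call is often explicit. Suppose that $f(z,\cdot)$ has everywhere the same
sign as a convex function $p$, and let $\xi\in\partial p(z)$. If $\xi=0$, then
$z\in S$; otherwise $\xi/\|\xi\|\in\Nc(z)$. For the maxima of affine fractions with
positive denominators tested in \cite{YM}, $p$ is the maximum of the numerators.
\end{remark}

The three propositions below concern a single run.

\begin{proposition}\label{pr:keep}
Suppose that $z^*\in C\cap B(a^i,r_i)$ and $f(x,z^*)\le0$ for all
$x\in C\cap B(a^i,2r_i)$. Then Run $i$ is never abandoned.
\end{proposition}

\begin{proof}
Since $x^k\in C_0$ and $\delta_k\le r_i$, every $z^{k,t}$ lies in
$C\cap B(a^i,2r_i)$. So $f(z^{k,t},z^*)\le0$, which gives
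$\langle g^{k,t},z^*-z^{k,t}\rangle\le0$ and $h_k(z^*)\le0$. By induction $z^*$
belongs to every $C_k$.
\end{proof}

\begin{proposition}\label{pr:cauchy}
In every run $\sum_k\|x^{k+1}-x^k\|^2\le r^2$. If the run is infinite, then
$\{x^k\}$ converges in norm to a point of $C$, and $j_k\to\infty$.
\end{proposition}

\begin{proof}
For $l\ge k$ we have $x^l\in C_k$ and $x^k=P_{C_k}(x^0)$. Hence
$\langle x^0-x^k,x^l-x^k\rangle\le0$, and therefore
\begin{equation}\label{eq:pyth}
\|x^l-x^k\|^2\le\|x^l-x^0\|^2-\|x^k-x^0\|^2 .
\end{equation}
Thus $\|x^k-x^0\|$ is nondecreasing, and it is at most $r$. Summing \eqref{eq:pyth}
with $l=k+1$ gives the first claim. In an infinite run, \eqref{eq:pyth} also shows
that $\{x^k\}$ is a Cauchy sequence. If $j_k$ were eventually equal to some $j$, all
late steps would be longer than $2^{-j-1}r$, which is impossible.
\end{proof}

A short step gives information on all of $C$, although the calls are made in a small
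ball and the iterates are confined to $C_0$. This is what allows us to work with a
local Minty solution.

\begin{proposition}\label{pr:short}
If iteration $k$ ends with a short step, then
\begin{equation}\label{eq:cert}
h_k(y)\ge-2^{-j_k}\max\{\delta_k,\,2\|y-x^{k+1}\|\}\qquad\forall y\in C .
\end{equation}
\end{proposition}

\begin{proof}
Write $j=j_k$, $\delta=\delta_k$ and $\alpha=2^{-j}\delta$. For
$u\in C\cap B(x^k,\delta)$, nonexpansiveness of the projection in \eqref{eq:inner}
gives
$$\|z^{k,t+1}-u\|^2\le\|z^{k,t}-u\|^2+2\alpha\langle g^{k,t},u-z^{k,t}\rangle
+\alpha^2 .$$
Summing over $t=1,\dots,4^j$ yields $0\le\delta^2+2^{j+1}\delta\,h_k(u)+\delta^2$,
that is,
\begin{equation}\label{eq:regret}
h_k(u)\ge-2^{-j}\delta\qquad\forall u\in C\cap B(x^k,\delta).
\end{equation}
Given $y\in C$, let $M$ be the maximum in \eqref{eq:cert}, let
$\lambda=\delta/M\in(0,1]$, and let $u=(1-\lambda)x^{k+1}+\lambda y\in C$. Then
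$\|u-x^{k+1}\|\le\delta/2$. As the step is short, $\|u-x^k\|\le\delta$. Since $h_k$
is affine and $h_k(x^{k+1})\le0$, inequality \eqref{eq:regret} gives
$\lambda h_k(y)\ge h_k(u)\ge-2^{-j}\delta$. Dividing by $\lambda$ proves
\eqref{eq:cert}.
\end{proof}

The convergence theorem uses one more assumption.
\begin{itemize}
\item[(B2)] There is a local Minty solution.
\end{itemize}
The algorithm knows neither this point nor its radius $r^*$.

\begin{theorem}\label{th:conv}
Under (B0), (B1) and (B2), Algorithm \ref{alg} starts only finitely many runs.
Either it stops at a solution of (EP), or the whole sequence of its iterates
converges in norm to a solution of (EP).
\end{theorem}

\begin{proof}
\textbf{Step 1:} There is a last run. Let $z^*$ be a local Minty solution with
radius $r^*$, and choose $i$ with $\|z^*-a^i\|\le r_i\le r^*/3$. Then
$B(a^i,2r_i)\subseteq B(z^*,r^*)$. By Proposition \ref{pr:keep}, Run $i$ is not
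abandoned if it is reached. So at most $i$ runs are started.

\textbf{Step 2:} The last run finds a solution. If it stops, this holds by the
definition of a call. Otherwise it is infinite. By Proposition \ref{pr:cauchy},
$x^k\to\bar x\in C$ and $j_k\to\infty$. In particular $\delta_k\to0$, and infinitely
many steps are short.

Suppose that $\bar x\notin S$, and take $y,\sigma,\tau$ from Lemma \ref{lem:margin}.
For large $k$ all the points $z^{k,t}$ lie in $C\cap B(\bar x,\tau)$, so
$h_k(y)\le-\sigma$. But the right-hand side of \eqref{eq:cert} tends to $0$ along
the short steps. This contradiction shows that $\bar x\in S$.
\end{proof}

\begin{corollary}\label{cor}
The conclusion of Theorem \ref{th:conv} holds in each of the following cases.
\begin{itemize}
\item[(i)] $C\subseteq\R^n$, $f$ is continuous on $C\times C$, each $f(x,\cdot)$ is
semistrictly quasiconvex on $C$, and $S_d\ne\emptyset$. In particular, it holds
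under the hypotheses of \cite[Theorem 1]{YM}.
\item[(ii)] (B0) and (B1) hold, $C$ is bounded, each $f(x,\cdot)$ is continuous on
$C$, and $f$ is quasimonotone.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), work in the affine hull of $C$ with $\Omega=C$.

For (ii) we check (B2) by the argument of \cite{AH,BP}. The sets
$K(x)=\{z\in C: f(x,z)\le0\}$ are closed, convex and bounded, hence weakly compact.
If the convex hull of every finite set $\{x_1,\dots,x_l\}\subseteq C$ is covered by
$K(x_1),\dots,K(x_l)$, then all the $K(x)$ have a common point by the KKM--Fan lemma
\cite{Fan61}, and $S_d\neq\emptyset$. Otherwise there are $x_1,\dots,x_l\in C$ and a
point $z^*$ in their convex hull with $f(x_s,z^*)>0$ for all $s$. For $x\in C$ near
$z^*$ we then have $f(x_s,x)>0$, and so $f(x,x_s)\le0$, for all $s$. By
quasiconvexity $f(x,z^*)\le0$.
\end{proof}

We turn to the rate. The \emph{answer} $\hat x^N$ after $N$ calls is a point of
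highest level among those recorded so far. If nothing has been recorded, the answer
is $a^1$. If the algorithm has stopped, it is the solution found.

\begin{theorem}\label{th:rate}
Assume (B0), (B1), (B2), and let $f$ have modulus $\omega$. Suppose that
$\operatorname{diam}C\le D$, that $r_i\le D$ for all $i$, and that
$B(c,\beta)\subseteq\Omega$ for some $c\in C$ and $\beta>0$. Let $m<\infty$ be the
number of runs started. Then for every $N\ge1$,
\begin{equation}\label{eq:rate}
\gap(\hat x^N)\le\omega\left(3D\Big(3+\frac{2D}\beta\Big)
\Big(\frac mN\Big)^{1/4}\right).
\end{equation}
If $S_d\neq\emptyset$ and $C\subseteq B(a^1,r_1)$, then $m=1$.
\end{theorem}

\begin{proof}
The last claim follows from Proposition \ref{pr:keep}. Since $f(x,x)=0$, we have
$\gap(x)\le\omega(D)$ for all $x\in C$.

\textbf{Step 1:} A point $x^k$ recorded with level $j$ satisfies
\begin{equation}\label{eq:level}
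\gap(x^k)\le\omega\big(2^{-j}D(3+2D/\beta)\big).
\end{equation}
Fix $y\in C$ and $\lambda>2^{1-j}D/\beta$. We claim that
\begin{equation}\label{eq:claim}
-f(x^k,y)\le\omega\big(\delta_k+\lambda(D+\beta)\big).
\end{equation}
This is clear for $\lambda\ge1$. Let $\lambda<1$ and suppose that \eqref{eq:claim}
fails. Put $y_\lambda=(1-\lambda)y+\lambda c\in C$ and
$$v^t=y_\lambda+\lambda\beta g^{k,t}=(1-\lambda)y+\lambda(c+\beta g^{k,t})
\in\Omega .$$
We have $\|z^{k,t}-x^k\|\le\delta_k$ and $\|v^t-y\|\le\lambda(D+\beta)$. Hence
$f(z^{k,t},v^t)<0$, and so $\langle g^{k,t},v^t-z^{k,t}\rangle\le0$. Averaging over
$t$ gives $h_k(y_\lambda)\le-\lambda\beta<-2^{1-j}D$, contrary to \eqref{eq:cert}.
This proves \eqref{eq:claim}. Letting $\lambda$ decrease to $2^{1-j}D/\beta$ and
using $\delta_k\le2^{-j}D$, we obtain \eqref{eq:level}.

\textbf{Step 2:} For an integer $J\ge0$, a run makes at most $5\cdot16^J$ calls at
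levels $0,\dots,J$. Indeed, a long step at level $j\le J$ has
$\|x^{k+1}-x^k\|^2>4^{-j-1}r^2$, so its number of calls is
$$4^j\le4\cdot16^J\,\|x^{k+1}-x^k\|^2/r^2 .$$
By Proposition \ref{pr:cauchy}, these steps use at most $4\cdot16^J$ calls in total.
Any other iteration raises the level or ends the run, so there is at most one of
them per level. They use at most $\sum_{j=0}^J4^j\le16^J$ calls.

\textbf{Step 3:} If the algorithm has stopped, the gap is zero. If $N\le5m$, the
argument of $\omega$ in \eqref{eq:rate} is at least $D$, and we are done. Otherwise
let $J\ge0$ be the largest integer with $5m\,16^J<N$. By Step 2, one of the first
$N$ calls was made at a level above $J$. So a point of level $J$ has been recorded,
and $\hat x^N$ has level at least $J$. Finally $N\le5m\,16^{J+1}$ gives
$2^{-J}\le2(5m/N)^{1/4}\le3(m/N)^{1/4}$, and \eqref{eq:rate} follows from
\eqref{eq:level}.
\end{proof}

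\begin{remark}
(i) If $f$ is H\"older continuous with exponent $\nu$, a gap of $\varepsilon$ is
reached after $O(\varepsilon^{-4/\nu})$ calls. The algorithm uses neither $\nu$ nor
the H\"older constant.

(ii) When the Minty solution is only local, the restarts are a search for its
neighborhood, and $m$ may be large. In $\R^n$, list for $q=0,1,\dots$ the points of
a maximal $2^{-q}D$-separated subset of $C$, each with radius $2^{-q}D$. By
comparing volumes, there are at most $(3\cdot2^q)^n$ of them. Step 1 of the proof of
Theorem \ref{th:conv} then gives $m\le2(18D/r^*)^n$ for $r^*\le D$. We claim a
constant free of the dimension only when $S_d\ne\emptyset$.

(iii) Let $z^*\in S_d$, and let each $f(x,\cdot)$ be strongly quasiconvex on $C$
with modulus $\gamma$. Evaluating $f(x,\cdot)$ at $(x+z^*)/2$ gives
$\|x-z^*\|^2\le8\gap(x)/\gamma$. So $S=\{z^*\}$, as in the second part of
\cite[Theorem 1]{YM}, and \eqref{eq:rate} also bounds $\|\hat x^N-z^*\|$.
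\end{remark}

An example in one variable shows the difference between the two convergence
theorems. Let $C=[-2,2]$ and $f(x,y)=F(x)(y-x)^3$, where $F$ is continuous and
$|F|\le6$ on $C$. Then (B0) and (B1) hold, and $f(x,y)\ge-24(y-x)^2$ on $C\times C$.
For $\rho<1/48$ the only solution of (MP) is $y=x^k$. So every point of $C$ is a
$\rho$-quasi-solution, and the algorithm of \cite{YM} with such a parameter stops
wherever it is started. For $F(x)=x$ this happens although $S=S_d=\{0\}$. For
$F(x)=x^3-x$ we have $S=\{-1,0,1\}$ and $S_d=\emptyset$, while $\pm1$ are local
Minty solutions. Theorem \ref{th:conv} applies in both cases.

\section{Worst-case examples}

We now show that Theorems \ref{th:conv} and \ref{th:rate} cannot be improved by
solving subproblems. In this section $H=\R^n$ and $\Omega=C$. The examples are
nevertheless defined for all $y\in\R^n$, and a method may use these values too.

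\begin{definition}
A \textbf{section method} on $C$ is a deterministic rule that chooses query points
$x^1,x^2,\ldots\in C$. At the $k$th query it receives the entire function
$f(x^k,\cdot)$. Its answer $\hat x^k\in C$ and its next query $x^{k+1}$ are
arbitrary functions of $f(x^1,\cdot),\dots,f(x^k,\cdot)$.
\end{definition}

With one query a section method can solve (MP) globally, evaluate the gap, and
compute any subgradient of $f(x^k,\cdot)$ at any point. The algorithm of \cite{YM}
is a section method, each linesearch trial being a query. So is Algorithm \ref{alg},
once a rule for the calls is fixed. Methods that are handed the solutions of
auxiliary \emph{equilibrium} problems are not covered.

Let $C$ be the closed unit ball of $\R^n$. Denote by $\mathcal F_\omega$ the class
of bifunctions that vanish on the diagonal, have modulus $\omega$, and satisfy (B1)
and $S_d\neq\emptyset$. For concave $\omega$, Theorem \ref{th:rate} with $a^1=0$,
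$r_1=1$, $D=2$ and $\beta=1$ gives
\begin{equation}\label{eq:ball}
\gap(\hat x^N)\le\omega(42N^{-1/4})\le42\,\omega(N^{-1/4})
\qquad\forall f\in\mathcal F_\omega .
\end{equation}

\begin{theorem}\label{th:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\omega$ be a
strictly increasing concave modulus, $N\ge1$ and $n\ge1027(N+1)^2$. For every
section method on the unit ball of $\R^n$ there is $f\in\mathcal F_\omega$ such that
$$\gap(\hat x^N)\ge c_0\,\omega(N^{-1/4}).$$
If $\omega$ is linear, $f$ can be taken convex in its second variable.
\end{theorem}

The proof uses a resisting oracle \cite{NY} and a chain of coordinates that are
revealed one at a time, as in \cite{CDHS}. A chain of length $\varepsilon^{-4}$
inside the unit ball has links of size only $\varepsilon^2$. To get a gap of order
$\varepsilon$ we add a vector field built from Lemma \ref{lem:BS}, whose zeros the
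method cannot find. This field violates the Minty inequality by at most
$\varepsilon^2$, and the chain makes up for the violation.

\begin{proof}
Put
$$d=N+1,\qquad\varepsilon=\tfrac14d^{-1/4},\qquad
\eta=2\varepsilon^2=\frac1{8\sqrt d},\qquad p=n-2d\ge1024d^2+d .$$
Write points of $\R^n=\R^{2d}\times\R^p$ as $x=(v,w)$ and $y=(v',w')$.

\textbf{Step 1:} A family of bifunctions. Its parameters are a linear isometry
$U:\R^{2d}\to\ell^2$ and distinct indices $\pi_1,\dots,\pi_d\in\{1,\dots,p\}$.

With $R$ from Lemma \ref{lem:BS}, let
$G_\infty(\xi)=R\big(P_{B(0,1)}(\xi/\varepsilon)\big)$ for $\xi\in\ell^2$. This map
is $(\kappa/\varepsilon)$-Lipschitz, its values are unit vectors, and it equals
$\xi/\|\xi\|$ when $\|\xi\|\ge\varepsilon$. Hence
$\langle G_\infty(\xi),\xi\rangle\ge-\varepsilon$ for all $\xi$. It follows that
$G(v):=U^*G_\infty(Uv)$ is $(\kappa/\varepsilon)$-Lipschitz on $\R^{2d}$ and
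\begin{equation}\label{eq:G}
\|G(v)\|\le1,\qquad\langle G(v),v\rangle\ge-\varepsilon .
\end{equation}

Let $b_l=\eta$ for $1\le l<d$, and $b_d=1/2$. Put $s_0(w)=1$ and
$s_l(w)=w_{\pi_l}/b_l$ for $1\le l\le d$. Let $\theta(s)=\min\{1,\max\{0,4s-1\}\}$,
so that $\theta(s)=0$ for $s\le1/4$ and $\theta(s)=1$ for $s\ge1/2$. Define
$\chi(w)=1-\theta(s_d(w))$ and
\begin{align}
\Phi(w,w')&=\max\Big\{0,\ \max_{1\le j\le p}(-w'_j),\
\max_{1\le l\le d}\eta\big[\theta(s_{l-1}(w))-s_l(w')\big]\Big\},\label{eq:Phi}\\
f_0(x,y)&=\varepsilon\chi(w)\langle G(v),v'-v\rangle+\Phi(w,w')-\Phi(w,w).
\label{eq:f0}
\end{align}
Then $f_0(x,x)=0$, and $f_0(x,\cdot)$ is convex. The function $\Phi$ is
$4$-Lipschitz in $w$ and $1$-Lipschitz in $w'$, and $\chi$ is $8$-Lipschitz with
values in $[0,1]$. On $C\times C$ we have $\|v'-v\|\le2$. So there $f_0$ is
Lipschitz in $x$ with constant $16\varepsilon+2\kappa+\varepsilon+9$, and in $y$
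with constant $\varepsilon+1$. Both constants are at most $\Lambda:=2\kappa+14$. Set
$$f=\psi\circ f_0,\qquad\psi(s)=\tfrac12\sign(s)\,\omega(|s|/\Lambda).$$
We have $|\psi(s)-\psi(s')|\le\omega(|s-s'|/\Lambda)$: by subadditivity of $\omega$
if $ss'\ge0$, and by its monotonicity otherwise. Thus $f$ has modulus $\omega$.
Since $\psi$ is strictly increasing, (B1) holds. If $\omega$ is linear, so is
$\psi$, and $f(x,\cdot)$ is convex.

\textbf{Step 2:} $S_d\ne\emptyset$. If $\chi(w)>0$, then $s_d(w)<1/2$. The first $l$
with $s_l(w)<1/2$ has $l\ge1$ and $\theta(s_{l-1}(w))=1$. Therefore
\begin{equation}\label{eq:slack}
\chi(w)>0\ \Longrightarrow\ \Phi(w,w)\ge\eta/2=\varepsilon^2 .
\end{equation}
Let $w^*$ have the coordinates $w^*_{\pi_l}=b_l$, the others being zero, and let
$z^*=(0,w^*)$. Then $\|z^*\|^2\le d\eta^2+1/4<1$, and $\Phi(w,w^*)=0$ for all $w$.
By \eqref{eq:G}, \eqref{eq:slack} and $\Phi\ge0$,
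$$f_0(x,z^*)\le\varepsilon^2\chi(w)-\Phi(w,w)\le0\qquad\forall x\in C .$$
So $f\in\mathcal F_\omega$ for every choice of the parameters.

\textbf{Step 3:} Choice of the parameters. We regard the answer $\hat x^N$ as a last
query $x^d$. Before the $k$th query $x^k=(v^k,w^k)$, $k\le d$, the indices
$\pi_1,\dots,\pi_{k-1}$ have been fixed, and $U$ has been defined as a linear
isometry on a subspace of dimension at most $2k-2$.

First extend $U$ isometrically to the span of its domain and $v^k$. Let $\xi$ be the
component of $G_\infty(Uv^k)$ orthogonal to the present range of $U$. If $\xi\ne0$,
choose a unit vector $e\in\R^{2d}$ orthogonal to the present domain, whose dimension
is at most $2k-1$, and put $Ue=\xi/\|\xi\|$. In either case the domain now contains
a unit vector $g^k$ with $Ug^k=G_\infty(Uv^k)$. However $U$ is extended later,
\begin{equation}\label{eq:gk}
G(v^k)=U^*Ug^k=g^k .
\end{equation}

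Next choose $\pi_k\notin\{\pi_1,\dots,\pi_{k-1}\}$ such that
$w^i_{\pi_k}\le\eta/4$ for $i=1,\dots,k$. This is possible because a vector of norm
at most $1$ has fewer than $16/\eta^2=1024d$ coordinates above $\eta/4$, and
$p\ge1024d^2+d$.

The later indices obey the same rule, and $b_l\ge\eta$. Hence $\theta(s_l(w^k))=0$
for all $l\ge k$, whichever indices are chosen. In particular $\chi(w^k)=1$.
Moreover, for $l>k$ the $l$th term in the last maximum of \eqref{eq:Phi} at $w=w^k$
is
$$-(\eta/b_l)\,w'_{\pi_l}\le\max\{0,-w'_{\pi_l}\},$$
so it can be deleted without changing $\Phi(w^k,\cdot)$. Thus the entire function
$f(x^k,\cdot)$ is determined by $x^k$, $g^k$ and $\pi_1,\dots,\pi_k$. We give it to
the method. After $d$ rounds we extend $U$ isometrically to $\R^{2d}$. The resulting
$f$ agrees with all our replies.

\textbf{Step 4:} The gap at $x^d$. Take $y=(-g^d,0)\in C$. We have $\chi(w^d)=1$ and
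$\Phi(w^d,0)\le\eta$. By \eqref{eq:G}, \eqref{eq:slack} and \eqref{eq:gk},
$$f_0(x^d,y)\le-\varepsilon+\varepsilon^2+\eta-\varepsilon^2
=-\varepsilon+2\varepsilon^2\le-\varepsilon/2 .$$
Since $\varepsilon\ge N^{-1/4}/5$ and $\omega$ is concave,
$$\gap(\hat x^N)\ge\frac12\,\omega\Big(\frac{\varepsilon}{2\Lambda}\Big)
\ge\frac{\omega(N^{-1/4})}{20\Lambda}.$$
So $c_0=1/(20\Lambda)$ has the required property.
\end{proof}

By \eqref{eq:ball} and Theorem \ref{th:lower}, the best dimension-free guarantee on
$\mathcal F_\omega$ is $\omega(N^{-1/4})$ up to absolute constants. Algorithm
\ref{alg} attains it for all these moduli at once. In the Lipschitz case the optimal
number of queries is of order $\varepsilon^{-4}$ for a gap of $\varepsilon$, whereas
$O(\varepsilon^{-2})$ queries suffice for Lipschitz variational inequalities
\cite{DL}.

The aim stated in \cite{YM} is an algorithm for the problem of Fan. Our second
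example shows that a section method cannot achieve this aim with a convergent
sequence. Known lower bounds for fixed points, such as \cite{CLY,HPV}, concern the
number of queries. Here the number of queries is unlimited, and no rate or stopping
rule is asked for.

\begin{theorem}\label{th:imp}
Let $C=[-1,1]^2$. For every section method, each of the following classes contains a
continuous bifunction, vanishing on the diagonal, for which $\{\hat x^k\}$ does not
converge to a solution of (EP):
\begin{itemize}
\item[(i)] the bifunctions that are affine in the second variable;
\item[(ii)] the bifunctions that are quasiconvex in the second variable and have
$S_d=C$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $x=(s,t)$. We construct $f(x,y)=\langle F(x),y-x\rangle$ with
$F(s,t)=(p(t),q(t))$, together with nested intervals $I_k=[\alpha_k,\alpha_k']$ and
numbers $\mu_k\neq0$. After stage $k$, the functions $p$ and $q$ are defined on
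$[-1,1]\setminus(\alpha_k,\alpha'_k)$, and
\begin{equation}\label{eq:ends}
p(\alpha_k)=p(\alpha_k')=\mu_k,\qquad q(\alpha_k)=-2^{-k},\qquad
q(\alpha'_k)=2^{-k}.
\end{equation}
Start with $I_0=[-1,1]$ and $\mu_0=\mu_1=1$.

At stage $k\ge1$ the query $x^k$ and the number $\mu_k$ are known. Choose a
nondegenerate interval $I_k\subset\inte I_{k-1}$, at most half as long as $I_{k-1}$,
that does not contain the second coordinate of $x^k$. Impose \eqref{eq:ends}, and
interpolate $p$ and $q$ affinely on $[\alpha_{k-1},\alpha_k]$ and on
$[\alpha'_k,\alpha'_{k-1}]$. Now $F(x^k)$ is defined, so the answer
$\hat x^k=(\hat s_k,\hat t_k)$ and the query $x^{k+1}$ are determined. If
$\hat s_k\sign\mu_k<-1/2$, put $\mu_{k+1}=-\mu_k/2$ and call this a \emph{switch}.
Otherwise put $\mu_{k+1}=\mu_k$.

The intervals shrink to a point $\tau$ interior to all of them. The sequence
$\{\mu_k\}$ is eventually constant or tends to $0$; let $\mu$ be its limit. Put
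$p(\tau)=\mu$ and $q(\tau)=0$. On $I_k$ we have $|q|\le2^{-k}$ and
$|p-\mu|\le\sup_{l\ge k}|\mu_l-\mu|$. So $F$ is continuous. Moreover $q(t)$ has the
sign of $t-\tau$.

If there are infinitely many switches, then $\hat s_k<-1/2$ and $\hat s_k>1/2$ both
occur infinitely often, and the answers diverge. Otherwise $\mu\ne0$, and
$\hat s_k\sign\mu\ge-1/2$ for all large $k$. Let $(s,t)$ be a solution. Testing with
$y=(s,\tau)$ shows that $t=\tau$. Testing with $y=(-\sign\mu,\tau)$ then shows that
$s\sign\mu=-1$. So the answers do not converge to a solution.

(ii) Carry out the same construction with
$f(x,y)=\min\{0,\langle F(x),y-x\rangle\}$. The function $f(x,\cdot)$ is quasiconvex
and is again determined by $F(x)$. The truncation does not change $S$, and $f\le0$
gives $S_d=C$.
\end{proof}

In both classes $S\ne\emptyset$ by Fan's theorem. Part (i) shows that (B2) cannot be
deleted from Theorem \ref{th:conv}. Part (ii) shows that quasiconvexity cannot
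replace (B1), even when there is a global Minty solution.

\section*{Conclusion}

For semistrictly quasiconvex equilibrium problems, separate upper semicontinuity and
one local Minty solution suffice to compute a sequence that converges in norm to an
exact solution. No nonconvex subproblem has to be solved. On bounded sets the same
algorithm has the rate $\omega(O(N^{-1/4}))$, which no section method can improve in
high dimension. Without the local Minty solution or the semistrictness, no section
method is always convergent. Our bounds count the accesses to $f$ and not the cost
of the projections, and the two negative results concern deterministic methods.

\begin{thebibliography}{99}\small

\bibitem{AFSZ} I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang: A
polynomial-time algorithm for variational inequalities under the Minty condition,
arXiv:2504.03432 (2025).

\bibitem{AH} D. Aussel, N. Hadjisavvas: On quasimonotone variational inequalities,
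J. Optim. Theory Appl. 121, 445--450 (2004).

\bibitem{BS} Y. Benyamini, Y. Sternfeld: Spheres in infinite-dimensional normed
spaces are Lipschitz contractible, Proc. Amer. Math. Soc. 88, 439--445 (1983).

\bibitem{BP} M. Bianchi, R. Pini: Coercivity conditions for equilibrium problems,
J. Optim. Theory Appl. 124, 79--92 (2005).

\bibitem{BD} R.S. Burachik, R. D\'iaz Mill\'an: A projection algorithm for
non-monotone variational inequalities, Set-Valued Var. Anal. 28, 149--166 (2020).

\bibitem{CDHS} Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford: Lower bounds for
finding stationary points I, Math. Program. 184, 71--120 (2020).

\bibitem{CLY} X. Chen, Y. Li, M. Yannakakis: Computing a fixed point of contraction
maps in polynomial queries, arXiv:2403.19911 (2024).

\bibitem{CMO} A. Cutkosky, H. Mehta, F. Orabona: Optimal stochastic non-smooth
non-convex optimization through online-to-non-convex conversion, Proc. ICML (2023).

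\bibitem{DL} C.D. Dang, G. Lan: On the convergence properties of non-Euclidean
extragradient methods for variational inequalities with generalized monotone
operators, Comput. Optim. Appl. 60, 277--310 (2015).

\bibitem{DHF} L. Deng, R. Hu, Y. Fang: A linesearch projection algorithm for solving
equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022
(2020).

\bibitem{DP} L.M. Despr\'es, N. Pischke: On strongly quasiconvex pseudomonotone
equilibrium problems in Hadamard spaces, arXiv:2606.27563 (2026).

\bibitem{DK} B.V. Dinh, D.S. Kim: Projection algorithms for solving nonmonotone
equilibrium problems in Hilbert space, J. Comput. Appl. Math. 302, 106--117 (2016).

\bibitem{Fan61} K. Fan: A generalization of Tychonoff's fixed point theorem, Math.
Ann. 142, 305--310 (1961).

\bibitem{Fan72} K. Fan: A minimax inequality and applications, in O. Shisha (ed.),
Inequalities III, Academic Press, 103--113 (1972).

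\bibitem{GLM} S.-M. Grad, F. Lara, R.T. Marcavillaca: Strongly quasiconvex
functions: what we know (so far), arXiv:2410.23055 (2024).

\bibitem{HPV} M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis: Exponential lower
bounds for finding Brouwer fixed points, J. Complexity 5, 379--416 (1989).

\bibitem{IL} A. Iusem, F. Lara: Proximal point algorithms for quasiconvex
pseudomonotone equilibrium problems, J. Optim. Theory Appl. 193, 443--461 (2022).

\bibitem{Ki} K.C. Kiwiel: Convergence and efficiency of subgradient methods for
quasiconvex minimization, Math. Program. 90, 1--25 (2001).

\bibitem{Ko94} I.V. Konnov: Application of the combined relaxation method to find
equilibrium points of quasi-concave-convex functions, Russian Math. (Iz. VUZ)
38(12), 66--71 (1994).

\bibitem{Ko01} I.V. Konnov: Combined Relaxation Methods for Variational
Inequalities, Springer (2001).

\bibitem{LMY} F. Lara, R.T. Marcavillaca, L.H. Yen: An extragradient projection
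method for strongly quasiconvex equilibrium problems with applications, Comput.
Appl. Math. 43 (2024).

\bibitem{NOR} A. Nemirovski, S. Onn, U.G. Rothblum: Accuracy certificates for
computational problems with convex structure, Math. Oper. Res. 35, 52--78 (2010).

\bibitem{NY} A.S. Nemirovsky, D.B. Yudin: Problem Complexity and Method Efficiency
in Optimization, Wiley (1983).

\bibitem{SFJ} A. Soleymani, G. Farina, P. Jaillet: Resolvent ellipsoid for Minty set
inclusions, arXiv:2611.11691 (2026).

\bibitem{SVN} J.J. Strodiot, P.T. Vuong, T.T.V. Nguyen: A class of shrinking
projection extragradient methods for solving non-monotone equilibrium problems in
Hilbert spaces, J. Global Optim. 64, 159--178 (2016).

\bibitem{TTK} W. Takahashi, Y. Takeuchi, R. Kubota: Strong convergence theorems by
hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math.
Anal. Appl. 341, 276--286 (2008).

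\bibitem{YH} M. Ye, Y. He: A double projection method for solving variational
inequalities without monotonicity, Comput. Optim. Appl. 60, 141--150 (2015).

\bibitem{YM} L.H. Yen, L.D. Muu: An extragradient algorithm for quasiconvex
equilibrium problems without monotonicity, arXiv:2112.03483 (2021).

\bibitem{Zi} M. Zinkevich: Online convex programming and generalized infinitesimal
gradient ascent, Proc. ICML (2003).

\end{thebibliography}

\end{document}
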